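# The worst-case strength of strong Chvátal–Gomory cuts for integer knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *strong Chvátal–Gomory cuts* of Letchford and Lodi neither dominate nor are dominated by Gomory mixed-integer cuts. We compare the two families by the worst-case integrality ratio that remains after one full round of cuts, for knapsack problems in which every item fits and the integer variables have no upper bounds. The ratio is exactly 3/2 for Chvátal–Gomory cuts, and neither mixed-integer cuts nor general split cuts reduce it. For strong cuts it is exactly 5/4, and linearly many cuts with right-hand side at most 6 suffice. We give consequences for packing integer programs and for bin packing.

*Keywords:* Integer programming; Cutting planes; Knapsack problem; Worst-case analysis

## 1. Introduction

A cutting plane obtained by rounding can often be improved by choosing its coefficients with more care. For the Chvátal–Gomory (CG) cut, the classical improvement is Gomory's *mixed-integer* cut, which belongs to the larger class of *split* cuts [7,15]. Letchford and Lodi [14] found a different one, the *strong CG cut*. They observed that neither improvement dominates the other, and they measured experimentally how much of the integrality gap their cuts close. We ask how much of the gap these cuts are *guaranteed* to close.

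We answer this question for the integer knapsack problem without upper bounds. The results are in Table 1, in which only the first line appears to have been known. In the worst case, split cuts add nothing to CG cuts, whereas strong CG cuts remove half of the remaining gap.

**Table 1.** Exact worst-case ratios after one round of cuts

| Cuts added | Ratio |
|---|---|
| None | 2 |
| All CG cuts | 3/2 |
| All mixed-integer cuts, or all split cuts | 3/2 |
| Strong CG cuts with right-hand side at most 6 | 5/4 |
| All strong CG, strong fractional and split cuts | 5/4 |

Section 2 recalls the cuts and the related literature. The upper bounds are proved in Section 3 and the lower bounds in Section 4, where we also bound the number of cuts that any procedure must generate. Section 5 treats packing problems with many constraints and bin packing, and shows that the guarantee fails for 0–1 and covering knapsacks.

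We use the following notation. For real $r$, let $f(r)=r-\lfloor r\rfloor$ and $r^+=\max\{r,0\}$. Given item sizes $a\in(0,1]^n$, let

- $P:=\{x\in\mathbb R^n_+ : a^Tx\le 1\}$,
- $P_I:=\operatorname{conv}(P\cap\mathbb Z^n)$ and $\operatorname{opt}(c):=\max\{c^Tx: x\in P_I\}$.

The *ratio* of a set $R$ with $P_I\subseteq R\subseteq\mathbb R^n_+$ is the least $\tau$ such that $R\subseteq\tau P_I$. Since $P_I$ is down-closed, this inclusion means that $c^Tx\le\tau\operatorname{opt}(c)$ for all $x\in R$ and $c\ge0$. The *closure* for a family of cuts is the set of points of $P$ that satisfy all of them. The *worst-case ratio* of the family is the supremum of the ratio of its closure, over all $n$ and all rational $a$.

## 2. Known results

### 2.1. Strong cuts and split cuts

Consider an inequality
$$\sum_i\alpha_ix_i\le\alpha_0 \tag{1}$$
with $f_0:=f(\alpha_0)>0$. Its CG cut [5] is $\sum_i\lfloor\alpha_i\rfloor x_i\le\lfloor\alpha_0\rfloor$. Let $k$ be the integer with $1/(k+1)\le f_0<1/k$, and put
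$$G(r):=(k+1)\lfloor r\rfloor+\left\lceil \frac{k\,(f(r)-f_0)^+}{1-f_0}\right\rceil .$$

**Proposition 1** (Letchford and Lodi [14]). *Every non-negative integer solution of* (1) *satisfies the strong CG cut*
$$\sum_iG(\alpha_i)x_i\le(k+1)\lfloor\alpha_0\rfloor. \tag{2}$$
*This cut implies the CG cut and has Chvátal rank at most* 2.

The strong CG cuts of a system $Ax\le b$, $x\geq 0$ are obtained by taking (1) to be $\lambda^TAx\le\lambda^Tb$ with $\lambda\ge0$. One can also scale the data to integers, add integer slack variables, and take (1) to be any real combination of the resulting equations. We call the cuts so obtained *strong fractional cuts*. They imply the strong CG cuts and include the tableau cuts of [14].

Dash and Günlük [8] related these cuts to limits of two-step mixed-integer rounding inequalities. Their use as *dual-feasible functions* for bin packing is surveyed in [6].

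A *split set* is a strip $S=\{x:\pi_0<\pi^Tx<\pi_0+1\}$ with $(\pi,\pi_0)$ integral and $\pi\neq0$. A *split cut* is an inequality valid for $P\setminus S$ for some such $S$. Mixed-integer cuts are split cuts, and they imply the CG cuts [7,15].

### 2.2. Worst-case comparisons

The comparison of cut families by worst-case ratios goes back to Goemans [12]. Basu et al. [1] applied it to two-row cuts, and Shim et al. [16] to the effect of deleting facets of master knapsack polytopes.

The work closest to ours is that of Bodur et al. [2,3]. Let $Q=\{x\ge0:Ax\le b\}$, where $b>0$ and $0\le A_{ij}\le b_i$ for all $i,j$. Such a $Q$ is called a *well-behaved packing polyhedron*. Its *aggregation closure* is
$$\mathcal A(Q):=\bigcap_{\lambda\ge0}\operatorname{conv}\{x\in\mathbb Z^n_+:\lambda^TAx\le\lambda^Tb\}.$$
No strengthening of CG cuts by a superadditive function of one variable [4] can cut into this set.

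**Proposition 2** (Bodur et al. [3]). *Every well-behaved packing polyhedron satisfies $Q\subseteq2\mathcal A(Q)$.*

The factor 2 passes to the CG closure and the strong CG closure, and we know of no smaller published factor for either. It is shown in [2] that $Q$ is also within a factor 2 of its split closure.

Finally, we need a result on packing items of sizes $a_1,\dots,a_n$ into unit bins. Let $\mathrm{OPT}$ be the least number of bins. Let $\mathrm{OPT}_f$ be the value of the Gilmore–Gomory relaxation, that is, the least $\tau$ such that $\tau P_I$ contains the all-ones vector.

**Proposition 3** (Hoberg and Rothvoss [13]). $\mathrm{OPT}\le \mathrm{OPT}_f+O(\log(2+\mathrm{OPT}_f))$.

## 3. Upper bounds

Only three one-parameter families of cuts are needed. For $j\in\{1,2,3\}$ and $1/(2j+1)\le e\le1/(j+1)$, put $\ell=(1-e)/j$ and consider the $2j$ *thresholds*
$$e,\quad \ell,\quad e+\ell,\quad 2\ell,\quad\dots,\quad e+(j-1)\ell,\quad j\ell .$$
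Let $g_{j,e}(r)$ be the number of thresholds smaller than $r$, counted with multiplicity. The cuts are
$$\sum_i g_{j,e}(a_i)\,x_i\le 2j. \tag{3}$$

Each of them is implied by a strong CG cut with $k=1$ and right-hand side $2j$. Indeed, if $e<1/(j+1)$, multiply $a^Tx\le1$ by $1/\ell=j+e/\ell$. Then $f_0=e/\ell\in[\frac12,1)$, and
$$G(r/\ell)=|\{i\ge1:i\ell\le r\}|+|\{i\ge0:e+i\ell<r\}|\ge g_{j,e}(r).$$
If $e=1/(j+1)$, a sufficiently small decrease of $e$ lowers no coefficient of (3), and we are back in the first case.

We write $u_j:=\frac12g_{j,1/(j+1)}$. This function counts the numbers $1/(j+1),\dots,j/(j+1)$ that are smaller than its argument. The inequality
$$\sum_iu_j(a_i)x_i\le j \tag{4}$$
is an ordinary CG cut, with multiplier slightly below $j+1$.

**Theorem 1.** *Let $a\in(0,1]^n$ and $x^*\in P$.*

(a) *If $x^*$ satisfies the CG cuts* (4) *for $j=1,2$, then $x^*\in\frac32P_I$.*

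(b) *If $x^*$ satisfies all the cuts* (3), *then $x^*\in\frac54P_I$.*

**Proof.** Let $q=2$ in part (a) and $q=4$ in part (b). We must show that
$$c^Tx^*\le(1+1/q)\operatorname{opt}(c)\qquad\text{for all }c\ge0. \tag{5}$$

*Step 1: removing small items.* Call item $i$ small if $a_i\le1/(q+1)$. We claim that it suffices to prove (5) when $c$ vanishes on the small items. The argument is the greedy filling familiar from bin packing [11].

Let $\sigma$ be the maximum of $c_i/a_i$ over small items, attained by item $i_0$. Put $c'_i=(c_i-\sigma a_i)^+$, so that $c'$ vanishes on small items. Take an optimal integer solution for $c'$ that uses only items with $c'_i>0$, and add copies of $i_0$ while they fit. The result has size at least $q/(q+1)$, so
$$\operatorname{opt}(c)\ge\operatorname{opt}(c')+\sigma q/(q+1).$$
Since $c^Tx^*\le c'^Tx^*+\sigma$, inequality (5) for $c'$ implies (5) for $c$.

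From now on, $c$ vanishes on small items and is scaled so that $\operatorname{opt}(c)=1$. Part (a) follows at once. We have $c_i\le\frac12$ if $\frac13<a_i\le\frac12$, and $c_i\le1$ always. Hence $c_i\le\frac12(u_1(a_i)+u_2(a_i))$, which gives $c^Tx^*\le\frac32$. The remaining steps prove (b).

*Step 2: the value function.* For a small $\varepsilon>0$, define
$$h(r):=\max\{c^Ty: y\in\mathbb Z^n_+,\ a^Ty\le(1+\varepsilon)r\},\qquad 0\le r\le1.$$
This is a non-decreasing superadditive step function with finitely many jumps. We choose $\varepsilon$ so that $h(1)=1$, $h(\frac15)=0$, and $h$ has no jump at $\frac14$, $\frac13$ or $\frac12$.

For a finite non-negative combination $m$ of the functions $g_{j,e}$, call the same combination of the right-hand sides $2j$ the *weight* of $m$. We will construct $m$ of weight $\frac54$ such that
$$h(r)\le m(r)\le h(r)+\tfrac14\qquad\text{for all but finitely many } r\in(0,\tfrac12). \tag{6}$$

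This is enough. Each list of thresholds is symmetric about $\frac12$, so $m(r)+m(1-r)=\frac54$ with finitely many exceptions. For $r>\frac12$, again with finitely many exceptions, (6) then gives
$$m(r)=\tfrac54-m(1-r)\ge1-h(1-r)\ge h(r).$$
Thus each interval $[a_i/(1+\varepsilon),a_i]$ contains a point $r$ with $h(r)\le m(r)$, and
$$c_i\le h(r)\le m(r)\le m(a_i).$$
Combining the cuts (3) now yields $c^Tx^*\le\frac54$.

*Step 3: construction of $m$.* Put
$$\alpha:=h(\tfrac14),\qquad\theta:=h(\tfrac13),\qquad\kappa:=\min\{\alpha,\tfrac12-\theta\}.$$
By superadditivity, $\alpha\le\frac14$, $\theta\le\frac13$ and $h(\frac12)\le\frac12$. Define three non-decreasing step functions:
$$\begin{aligned}
\nu(e)&:=\min\{h(e)-\theta,\ \tfrac12(1-3\theta)\}, && \tfrac13\le e\le\tfrac12,\\
\varphi(e)&:=\tfrac12\big(h(e)+\min\{h(e),\kappa\}\big), && 0\le e\le\tfrac13,\\
\psi(e)&:=\tfrac12\,(h(e)-\kappa)^+, && 0\le e\le\tfrac14.
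\end{aligned}$$
Each starts at 0. Their jumps lie in $(\frac13,\frac12)$, $(\frac15,\frac13)$ and $(\frac15,\frac14)$, respectively. Note that
$$\varphi(\tfrac13)=\tfrac12(\theta+\kappa)\le\tfrac14,\qquad \psi(\tfrac14)=\tfrac12(\alpha-\kappa).$$
If $\psi(e)>0$, then $\kappa<h(e)\le\alpha$, so $\kappa=\frac12-\theta\geq\frac16$. Therefore
$$\psi(e)>0\quad\Longrightarrow\quad 2\psi(e)=h(e)+\theta-\tfrac12\ \text{ and }\ h(e)>\tfrac16. \tag{7}$$

Let $\omega:=\frac12(\theta+\kappa)-\alpha$. This equals $\frac12(\theta-\alpha)$ or $\frac14-\alpha$, so it is non-negative. Writing $\Delta F(e)$ for the jump of $F$ at $e$, set
$$m:=\sum_e\Delta\nu(e)\,g_{1,e}+\sum_e\Delta\varphi(e)\,g_{2,e}+\sum_e\Delta\psi(e)\,g_{3,e}+\omega u_3+\omega' u_1 .$$
The first four terms have total weight at most
$$(1-3\theta)+2(\theta+\kappa)+3(\alpha-\kappa)+3\omega=1+\tfrac12(\theta+\kappa)\le\tfrac54 .$$
We choose $\omega'\ge0$ to make the weight exactly $\frac54$. The function $u_1$ vanishes on $(0,\frac12)$, so it plays no part in (6).

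*Step 4: verification of* (6). The only thresholds that can lie below $\frac12$ are:

- $e$, for $g_{1,e}$;
- $e$ and $(1-e)/2$, for $g_{2,e}$;
- $e$, $(1-e)/3$ and $(1+2e)/3$, for $g_{3,e}$;
- $\frac14$, for $u_3$.

Let $r$ differ from $\frac14$, from $\frac13$ and from the finitely many thresholds used in $m$.

*Case $r<\frac14$.* Here $m(r)=\varphi(r)+\psi(r)=h(r)$.

*Case $\frac14<r<\frac13$.* Here
$$m(r)=\varphi(r)+2\psi(\tfrac14)-\psi(1-3r)+\omega=\tfrac12\big(h(r)+\theta\big)-\psi(1-3r).$$
The upper bound holds because $\theta/2\le\frac16$. If $\psi(1-3r)=0$, the lower bound follows from $\theta\ge h(r)$. Otherwise, (7) gives
$$2\big(m(r)-h(r)\big)=\tfrac12-h(r)-h(1-3r)\ge\tfrac12-h(1-2r)\ge0,$$
since $1-2r<\frac12$.

*Case $\frac13<r<\frac12$.* Put $e=(3r-1)/2$, which lies in $(0,\frac14)$. Since $\varphi(\frac13)+2\psi(\frac14)+\omega=\theta$, we have
$$m(r)=\theta+\nu(r)+\psi(e)+\big[\varphi(\tfrac13)-\varphi(1-2r)\big].$$
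The bracket is at most $\frac14$. It is at least $\frac12(\theta-h(1-2r))\geq 0$, because $\varphi-h/2$ is non-decreasing.

The lower bound is clear if $\nu(r)=h(r)-\theta$. Otherwise $\nu(r)=\frac12(1-3\theta)$, and
$$m(r)\ge\tfrac12\big(1-h(1-2r)\big)\ge h(r)$$
by superadditivity.

For the upper bound it suffices to show that $\theta+\nu(r)+\psi(e)\le h(r)$. This is clear if $\psi(e)=0$. Otherwise, (7) and $\nu(r)\le\frac12(1-3\theta)$ give
$$\theta+\nu(r)+\psi(e)\le\tfrac14+\tfrac12h(e)\le2h(e)\le h(2e)\le h(r),$$
where the last inequality uses $2e=3r-1<r$. This proves (6). □

**Example 1.** For $24x_1+53x_2\le100$, the integer maximum of $x_1+3x_2$ is 4. The functions $g_{2,\,0.23}$ and $g_{1,\,0.48}$ give the cuts $x_1+2x_2\le4$ and $2x_2\le2$. Together they imply $x_1+3x_2\le5$, as the theorem requires.

The family (3) is small. Each threshold is a non-constant affine function of $e$, so it meets each $a_i$ at most once. Hence there are only $O(n)$ distinct cuts (3). After sorting the $a_i$ and forming partial sums of $x^*$, each cut can be evaluated by at most six binary searches. All of them can therefore be checked in $O(n\log n)$ arithmetic operations.

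## 4. Lower bounds

Our bad instances have two variables and an integer point $z$ lying just outside $P$. We first show that split cuts make almost no progress near $z$ when the slope of the constraint is close to an irrational number.

**Proposition 4.** *Let $\bar a\in(0,1)^2$ with $\bar a_1/\bar a_2$ irrational. Let $z$ be a positive integer vector with $\bar a^Tz=1$, and let $0<t<1$. For every rational $a$ sufficiently close to $\bar a$, the point $tz$ lies in the split closure of $P$.*

**Proof.** Let $V=\{(0,0),(1,0),(0,1)\}$. These points lie in $P\setminus S$ for every split set $S$. The point $tz$ is a proper convex combination of $z$ and an interior point of $\operatorname{conv}V$. So there is an open disc $B\subset\mathbb R^2_+$ centred at $z$ such that $tz\in\operatorname{conv}(V\cup\{z'\})$ for every $z'\in B$.

Let $H=\{x\in B:\bar a^Tx<1\}$. Any fixed compact subset of $H$ lies in $P$ when $a$ is close enough to $\bar a$. It therefore suffices to find a compact subset of $H$ that is contained in no split set.

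Start with a closed disc in $H$. A split set has width $1/\|\pi\|$, so only finitely many split sets contain this disc. For each of them, the line $\pi^Tx=\pi^Tz$ misses the split set. This line passes through $z$ and is not parallel to $\bar a^Tx=1$, so it meets $H$. Add to the disc one point of $H$ from each such line. □

**Theorem 2.** *The worst-case ratio is exactly $\frac32$ for CG cuts, for mixed-integer cuts and for split cuts.*

**Proof.** The upper bound is Theorem 1(a). For the lower bound, take an irrational $r\in(\frac13,\frac12)$, and let $\bar a=(r,1-r)$ and $z=(1,1)$. Choose a rational $a>\bar a$ as in Proposition 4. Then $x_1+2x_2\le2$ is valid for $P_I$, while its left-hand side equals $3t$ at $tz$. Let $t\to1$. □

**Theorem 3.** *The worst-case ratio is exactly $\frac54$ for the cuts* (3) *and for strong CG cuts. It remains $\frac54$ if all strong fractional cuts and all split cuts are added.*

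**Proof.** The upper bound is Theorem 1(b). For the lower bound, we first record two properties of $G$. Put $\rho:=(k+1)f_0-1$, so that $0\le\rho<1/k$. If the ceiling term in $G(r)$ equals $p\ge1$, then $p\le k$ and
$$(k+1)f(r)>(k+1)\Big(f_0+\frac{(p-1)(1-f_0)}k\Big)=p+\frac{(k+1-p)\rho}{k}.$$
Consequently, for all real $r$,
$$G(r)\le(k+1)r, \tag{8}$$
$$2r-G(r)>\rho\quad\text{if $k=1$ and $G(r)$ is odd.} \tag{9}$$

Take an irrational $\bar\gamma\in(0,\frac1{10})$, and let
$$\bar a=(\tfrac14-\tfrac12\bar\gamma,\ \tfrac12+\bar\gamma),\qquad z=(2,1),\qquad t=1-9\bar\gamma.$$
Choose a rational $a>\bar a$ and write $a_2=\frac12+\gamma$. If $a$ is close enough to $\bar a$, then $a_1<\frac14$, the point $tz$ lies in the split closure, and
$$t\,a^Tz\le1-8\gamma. \tag{10}$$
Since $a_1>\frac15$, $a_2>\frac12$ and $a^Tz>1$, the inequality $x_1+3x_2\le4$ is valid for $P_I$. Its left-hand side equals $5t$ at $tz$. As $\bar\gamma$ can be arbitrarily small, it remains to show that $tz$ satisfies every strong fractional cut.

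Such a cut comes from an equation $Da_1x_1+Da_2x_2+s=D$ with integer data and a real multiplier $\lambda$. Changing $\lambda$ by an integer only adds a multiple of the equation to the cut, so we assume $0\le\lambda<1$. Let $w=G(\lambda)\in\{0,\dots,k\}$. After eliminating $s$, the cut reads $v_1x_1+v_2x_2\le v_0$, with integer coefficients
$$v_i=G(\lambda Da_i)-wDa_i\quad(i=1,2),\qquad v_0=(k+1)\lfloor\lambda D\rfloor-wD .$$
Put $L=D((k+1)\lambda-w)$. By (8) and the definition of $\rho$,
$$L\geq 0,\qquad v_i\le La_i\quad(i=1,2),\qquad v_0=L-1-\rho. \tag{11}$$

The origin satisfies the cut, so we are done if $z$ does too. Suppose instead that $2v_1+v_2\ge v_0+1$. The feasible point $(4,0)$ gives $4v_1\le v_0$, and hence $2v_2\ge v_0+2$. With $\delta:=La_2-v_2\ge0$, we obtain
$$2L\gamma=2La_2-L=(2v_2-v_0-1)+2\delta-\rho\ \ge\ 1+2\delta-\rho. \tag{12}$$

We claim that $2L\gamma\ge\frac12$. This is clear from (12) if $\rho\le\frac12$. Otherwise $k=1$, and there are three cases.

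- If $w=1$, then (9) gives $L/D>\rho>\frac12$. Also $2\gamma D=2Da_2-D$ is a positive integer. The claim follows.
- If $w=0$ and $v_2$ is odd, then (9) gives $\delta>\rho$, and the claim follows from (12).
- If $w=0$ and $v_2$ is even, then $2v_1+v_2\ge v_0+2$, because $v_0$ is even. Hence $2v_2\ge v_0+4$, and the claim follows from the identity in (12).

Thus $2\le8\gamma L$. By (10) and (11),
$$t(2v_1+v_2)\le L\,t\,a^Tz\le L-8\gamma L\le L-2<v_0,$$
so $tz$ satisfies the cut. □

Letchford and Lodi suggested working with $k=1$ in order to keep the coefficients small. Theorem 3 shows that, for these knapsacks, the restriction to $k=1$ costs nothing in the worst case.

Next we ask what some other procedure could achieve with a comparable number of cuts. Faenza and Sanità [9] proved size lower bounds in the original space for 0–1 knapsacks. The following bound applies to our setting.

**Theorem 4.** *Fix an integer $d\ge2$ and a real $\tau$ with $1\le\tau<1+1/(2^d-2)$. Let $a_i=i/n$ for $i=1,\dots,n$. Any system of linear inequalities in $x$ that defines a set $R\subseteq\mathbb R^n_+$ with $P_I\subseteq R\subseteq\tau P_I$ has $\Omega(n^{d-1})$ members.*

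**Proof.** Call a set of indices $i_1<\dots<i_d$ *critical* if
$$i_1+\dots+i_d=n+1,\qquad i_{l+1}\le2i_l\ \ (l<d),\qquad 2i_d>n.$$
A real geometric progression with sum $n+1$ and a fixed ratio slightly below 2 satisfies all the required inequalities with slack $\Omega(n)$. So there are $\Omega(n^{d-1})$ critical sets.

For a critical set, the inequality $\sum_l2^{l-1}x_{i_l}\le2^d-2$ is valid for $P_I$. To see this, take a feasible integer point and repeatedly replace two copies of an item $i_l$, $l<d$, by one copy of $i_{l+1}$. This preserves feasibility and the left-hand side. At the end each of the $d$ items occurs at most once, and they cannot all occur.

Fix $\delta>0$ with $(1+\delta)\tau<1+1/(2^d-2)$. If $z$ is the incidence vector of a critical set, then $z/(1+\delta)\notin\tau P_I$. This point therefore violates some inequality $v^Tx\le v_0$ of the system. Since $P_I$ contains the origin and the unit vectors, $v_0>0$. We scale so that $v_0=1$, and then $v^Tz>1+\delta$.

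For integers $0\le r\le n$, let $h(r)=\max\{v^Ty:y\in\mathbb Z^n_+,\ \sum_i iy_i\le r\}$. This function is non-decreasing, with values in $[0,1]$. For each $i$ in the critical set, the other members have sum $n+1-i$, so
$$h(i-1)+v^Tz-v_i\le1.$$
As $h(i)\ge v_i$, we get $h(i)-h(i-1)>\delta$. At most $1/\delta$ indices have this property. Hence one inequality cuts off at most $\delta^{-d}$ of the points $z/(1+\delta)$. □

With $d=2$, we see that $\Omega(n)$ cuts are needed for any fixed ratio below $\frac32$. The number of cuts in Theorem 1(b) is thus of optimal order. With $d=3$, no procedure that generates $o(n^2)$ cuts can guarantee a fixed ratio below $\frac76$. The best ratio attainable with $O(n)$ cuts therefore lies between $\frac76$ and $\frac54$. We have not determined it.

## 5. Consequences and limitations

Theorem 1 gives the exact factors that replace the 2 of Proposition 2 after a round of cuts.

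**Corollary 1.** *Let $Q$ be a well-behaved packing polyhedron with any number of constraints. Its CG closure is contained in $\frac32\mathcal A(Q)$, and its strong CG closure is contained in $\frac54\mathcal A(Q)$. Both constants are best possible.*

**Proof.** For each non-zero $\lambda\ge0$, apply Theorem 1 with $a^T=\lambda^TA/\lambda^Tb$. Variables with $a_i=0$ are not restricted by this inequality and can be ignored. Then intersect over $\lambda$. Theorems 2 and 3 show that the constants are needed already for one constraint. □

So for these problems, replacing the function $G$ by all non-decreasing superadditive functions at once improves the bound by a factor of at most $\frac54$. By Proposition 1, the second Chvátal closure of a rational $Q$ is also contained in $\frac54\mathcal A(Q)$.

We turn to bin packing with item sizes $a_1,\dots,a_n$. Define
$$\mathrm{LB}:=\max\Big\{\sum_ia_i,\ \ \max_{j,e}\frac1{2j}\sum_ig_{j,e}(a_i)\Big\}.$$

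**Corollary 2.** *$\mathrm{LB}$ can be computed in $O(n\log n)$ arithmetic operations, and*
$$\mathrm{LB}\le\mathrm{OPT}\le\tfrac54\mathrm{LB}+O(\log(2+\mathrm{LB})).$$
*The asymptotic worst-case value of $\mathrm{LB}/\mathrm{OPT}$ is exactly $\frac45$.*

**Proof.** The running time was established in Section 3. The contents of each bin satisfy (3), so $\mathrm{LB}\le\mathrm{OPT}$. The all-ones vector divided by $\mathrm{LB}$ lies in $P$ and satisfies (3). Theorem 1(b) gives $\mathrm{OPT}_f\le\frac54\mathrm{LB}$, and Proposition 3 applies.

For tightness, take $2N$ items of size $a_1$ and $N$ items of size $a_2$, with $a$ and $t$ as in the proof of Theorem 3. Then $\mathrm{OPT}\ge\frac54N$ and $\mathrm{LB}\le N/t$. □

For comparison, the dual-feasible function bound of Fekete and Schepers [10] has asymptotic ratio $\frac34$. This is the best published guarantee we know for a bound of this kind. Ratios closer to 1 are available from approximation schemes that solve linear programs [11].

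We close with two examples showing that the guarantee relative to the integer hull needs our assumptions. Both use a consequence of (8): a strong CG cut $v^Tx\le v_0$, written in the form (2), satisfies $v^Tx<v_0+2$ throughout the linear relaxation. Let $M\geq 2$ be an integer.

**Example 2** (upper bounds). Consider the constraint
$$(M^3-M)x_0+\sum_{i=1}^{M^2}x_i\le M^3,$$
with the bounds $x\le1$ as further rows. Every strong CG cut has $v\ge0$. We claim that it holds at the point with $x_0=1-1/M$ and $x_i=1-2/M$ for $i\ge1$.

If at most $M$ of the $v_i$ with $i\ge1$ are positive, the support of the cut is a feasible set of items, and the claim follows. Otherwise, raising these $x_i$ to 1 increases $v^Tx$ by more than 2 and stays in the relaxation, which again proves the claim.

The objective $M^2x_0+\sum_{i\ge1}x_i$ equals $2M^2-3M$ at this point, while its integer maximum is $M^2+M$. The ratio tends to 2.

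**Example 3** (covering). Every strong CG cut for $-(M^2-M)x_1-x_2\le-M^2$ has $v_2\le-1$, by (8). The point $(M/(M-1),0)$ lies in the relaxation, so $(M/(M-1),2)$ satisfies all these cuts. The cost $Mx_1+x_2$ is at most $M+4$ there, while its integer minimum is $2M$. Again the ratio tends to 2.
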